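\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\A{\mathcal A}
\def\cL{\mathcal L}
\def\lam{\lambda}
\def\ls{\lambda^{*}}
\def\bl{\boldsymbol{\ell}}

\begin{document}

\title{Exact asymptotics of the CUSUM moment generating function\\ for any fixed number of change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cumulative-sum (CUSUM) process and its running maximum are the first two members of a family $W_n^{(r)}$, the largest sums of i.i.d.\ increments over sets with at most $r$ change-points. Assuming only that the increments take both signs, we find the exact asymptotics of $\E e^{\lam W_n^{(r)}}$ for every fixed $r$ and every $\lam>0$ at which their moment generating function $m(\lam)$ is finite. There are three types of behavior, determined by the sign of $m(\lam)-1$. When $m(\lam)=1$, the $r$-th root of the exponential moment is linear in $n$ up to a logarithmic term, whose coefficient is expressed through two Kullback--Leibler numbers. The results sharpen and extend the classification that Baron and Malov gave for $r=1$, and they correct its first case: the power growth stated there belongs to the running maximum, while the moments of the CUSUM itself stay bounded. Applications are given to detection thresholds and to the probability of locating all change-points exactly.
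\end{abstract}

\section{Introduction}

Independent copies $Y_1,Y_2,\ldots$ of a real random variable $Y$ generate the random walk $S_n=Y_1+\ldots+Y_n$ and the cumulative-sum (CUSUM) process
\[
W_0=0,\qquad W_n=\max\{W_{n-1}+Y_n,\,0\}.
\]
Lindley \cite{Lin} studied it as the waiting time in a queue, and Page \cite{Page} used it for change-point detection. When the $Y_i$ are log-likelihood ratios, $W_n$ is the likelihood-ratio statistic for one change of distribution. Its running maximum $\Lambda_n=\max_{t\le n}W_t$ plays the same role for a transient change, which has two change-points \cite{BM23}.

More generally, let $\A_{n,r}$ consist of the sets of integers
\begin{equation}\label{sets}
A=(t_1,t_2]\cup(t_3,t_4]\cup\ldots,\qquad 0\le t_1\le\ldots\le t_r\le t_{r+1}=n .
\end{equation}
With $S(A)=\sum_{i\in A}Y_i$, the statistic for at most $r$ change-points and the moment generating functions (MGF) of interest are
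\[
W_n^{(r)}=\max_{A\in\A_{n,r}}S(A),\qquad M_n^{(r)}(\lam)=\E e^{\lam W_n^{(r)}},\qquad m(\lam)=\E e^{\lam Y}.
\]
Thus $W_n^{(1)}=W_n$ and $W_n^{(2)}=\Lambda_n$. We write $M_n$ for $M_n^{(1)}$.

Baron and Malov \cite[Theorem 6.1]{BM25} classified the behavior of $M_n(\lam)$ when $m(\ls)=1$ for some $\ls>0$ and $\E Ye^{\lam Y}<\infty$. They state that $M_n(\lam)$ is of order $n^{\lam/\ls}$ for $\lam<\ls$, has a slant asymptote for $\lam=\ls$, and lies between two multiples of $m(\lam)^n$ for $\lam>\ls$. The slope of the asymptote is known from Kabluchko and Wang \cite[Lemma 5.16]{KW}. These results for $r=1$ can be read from Spitzer's formula \cite{Spi}, except for the first, which is incorrect (Remark~\ref{rem:false}). Baron and Malov conjecture that already for $r=2$ no closed formula of Spitzer's type exists.

For $r\ge2$, the earlier results known to us concern distributions. Iglehart \cite{Igl} and Karlin and Dembo \cite{KD} obtained the Gumbel approximation for $\Lambda_n$; see also \cite{DM}. Karlin and Altschul \cite{KA} described the law of the sum of several highest segment scores. Such limit laws suggest the answer for $\lam<\ls$. They do not determine it for $\lam\ge\ls$, where the MGF is carried by paths of exponentially small probability.

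In this article, we obtain the classification for every fixed $r$. If $Y$ is not identically zero, $\ls$ exists, and $m(\lam)<\infty$, it reads
\[
M_n^{(r)}(\lam)=
\begin{cases}
n^{\lfloor r/2\rfloor\lam/\ls+o(1)}, & 0<\lam<\ls,\\[1mm]
\dfrac{a^r}{r!}\bigl(n-\kappa_r\log n+o(\log n)\bigr)^r, & \lam=\ls,\\[3mm]
m(\lam)^n\,n^{\lfloor (r-1)/2\rfloor\tilde\omega+o(1)}, & \lam>\ls,
\end{cases}
\]
with explicit $a$, $\kappa_r$ and $\tilde\omega$. In the first and third cases we also give an equivalent with a polynomially small relative error. No further moment or non-lattice condition is needed for these statements. For non-arithmetic increments with finite second moments under the original and the tilted laws, the term $o(\log n)$ converges to a constant. In that setting, $(M_n^{(r)}(\ls))^{1/r}$ has a slant asymptote only for $r=1$.

The paper is organized as follows. Section~\ref{sec:one} treats $r=1$ and introduces a dual random walk. Section~\ref{sec:sub} develops a Poisson approximation for exponential moments when $m(\lam)<1$. Section~\ref{sec:crit} handles $m(\lam)=1$ by a change of measure. The main result, Theorem~\ref{thm:main}, is assembled in Section~\ref{sec:main}, which also describes the transition between the three types. Applications are discussed in Section~\ref{sec:appl}.

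\section{Spitzer's formula and the case of one change-point}\label{sec:one}

In this section, we collect the classical tools and derive a finite-sample formula for $M_n(\lam)$. Throughout the paper,
\[
\P(Y>0)>0,\qquad \P(Y<0)>0,\qquad \lam>0,\qquad m=m(\lam)<\infty .
\]
Constants in $O(\cdot)$ may depend on $r$, on the law of $Y$, and on fixed arguments of the MGF. The law of $Y$ is \emph{non-arithmetic} if it is not concentrated on any $d\mathbb Z$.

If $s>0$ and $m(s)\le1$, the maximal inequality for the supermartingale $e^{sS_i}$ gives
\begin{equation}\label{ville}
\P\Bigl(\sup_{i\ge j}S_i\ge x\Bigr)\le m(s)^je^{-sx}.
\end{equation}
By time reversal, $W_n$ is distributed as $\max_{i\le n}S_i$. Put $W_\infty=\sup_{i\ge0}S_i$, $M_\infty(\lam)=\E e^{\lam W_\infty}$, and
\[
e_k(\lam)=\E\min\{1,e^{\lam S_k}\},\qquad D_\lam(t)=\exp\Bigl(-\sum_{k\ge1}\frac{e_k(\lam)}{k}\,t^k\Bigr).
\]
Since $\E e^{\lam S_k^+}=1+m^k-e_k(\lam)$, Spitzer's formula \cite{Spi} becomes, for $|t|<\min\{1,1/m\}$,
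\begin{equation}\label{spitzer}
\sum_{n\ge0}M_n(\lam)t^n=\exp\Bigl(\sum_{k\ge1}\frac{t^k}{k}\E e^{\lam S_k^+}\Bigr)=\frac{D_\lam(t)}{(1-t)(1-mt)} .
\end{equation}
For $m<1$, bounding a maximum by a sum and letting $t\uparrow1$ in \eqref{spitzer}, we get the classical relations
\begin{equation}\label{Minf}
0\le M_\infty(\lam)-M_n(\lam)\le\frac{m^{n+1}}{1-m},\qquad M_\infty(\lam)=\frac{D_\lam(1)}{1-m}.
\end{equation}

\begin{remark}\label{rem:false}
By \eqref{Minf}, $M_n(\lam)$ is bounded for $\lam<\ls$. Hence the lower bound $c_1n^{\lam/\ls}$ in \cite[Theorem 6.1]{BM25} cannot hold. Its proof applies Doob's inequality to $e^{\lam W_n}$, which is a submartingale only for $\lam\ge\ls$.
\end{remark}

Define the \emph{dual} increment $\tilde Y$ at $\lam$ by $\E f(\tilde Y)=m^{-1}\E[e^{\lam Y}f(-Y)]$. A tilde marks any quantity built from $\tilde Y$. This variable takes both signs, and
\begin{equation}\label{dual}
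\tilde m(s)=m(\lam-s)/m,\qquad \tilde e_k(\lam)=m^{-k}e_k(\lam).
\end{equation}

When the root $\ls$ exists, let $\rho=m(\theta)<1$ be the minimum of $m(\cdot)$ on $[0,\ls]$, and put
\[
a=D_{\ls}(1),\qquad I_0=-\ls\E Y,\qquad I_1=\ls\E Ye^{\ls Y},\qquad I_0,I_1\in(0,\infty].
\]
Taking the dual at $\ls$, let $q=\P(S_i\le0\text{ for all }i\ge1)$ and $\tilde q=\P(\tilde S_i<0\text{ for all }i\ge1)$. By \cite[Chap.~XII]{Fel},
\[
q=\exp\Bigl(-\sum_k\frac{\P(S_k>0)}k\Bigr),\qquad \tilde q=\exp\Bigl(-\sum_k\frac{\P(\tilde S_k\ge0)}k\Bigr),
\]
and the first $i\ge1$ with $S_i\le0$, respectively $\tilde S_i<0$, has mean $1/q$, respectively $1/\tilde q$. The statements about $q$ hold for every walk drifting to $-\infty$. Since $e_k(\ls)=\P(S_k>0)+\P(\tilde S_k\ge0)\le\rho^k$, we have $a=q\tilde q>0$.

\begin{theorem}[Finite-sample formula for the CUSUM MGF]\label{thm:one}
Suppose that $\ls$ exists and $\lam>\theta$. For all $n\ge0$,
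\[
M_n(\lam)=\frac{m^{n+1}D_\lam(1/m)-D_\lam(1)}{m-1}-R_n,\qquad 0\le R_n\le\frac{\rho^{n+1}}{m-\rho}.
\]
For $\lam=\ls$, the first fraction is to be read as $a\bigl(n+1+\sum_{k\ge1}e_k(\ls)\bigr)$.
\end{theorem}

\begin{proof}
From $\max\{1,x\}=x+(1-x)^+$, we get
\[
M_j=mM_{j-1}+d_j,\qquad d_j=\E\bigl(1-e^{\lam(W_{j-1}+Y_j)}\bigr)^+.
\]
The variable $W_{j-1}+Y_j$ is distributed as $\max_{1\le i\le j}S_i$, so $d_j$ decreases to a limit $d$. This maximum differs from its limit only if $S_i>S_1$ for some $i>j$. Hence $0\le\delta_j:=d_j-d\le\rho^j$ by \eqref{ville}. Solving the recursion,
\[
M_n=d\sum_{i<n}m^i+bm^n-R_n,\qquad b=1+\sum_{j\ge1}\delta_jm^{-j},\qquad R_n=\sum_{j>n}\delta_jm^{n-j},
\]
which gives the bound on $R_n$. The recursion and \eqref{spitzer} also give $D_\lam(t)=dt+(1-t)(1+\sum_j\delta_jt^j)$. Both sides are analytic for $|t|<1/\rho$, because $e_k(\lam)\le\rho^k$. Therefore $d=D_\lam(1)$ and $mD_\lam(1/m)=d+(m-1)b$. For $m=1$, differentiation gives $b=d-D_\lam'(1)$.
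\end{proof}

\section{Poisson approximation of exponential moments}\label{sec:sub}

In this section $m(\lam)<1$, and the root $\ls$ need not exist. This generality is required later for the dual walk. Put
\[
\gamma=\sup\{s>0:m(s)<1\}\in[\lam,\infty),\qquad \omega=\lam/\gamma .
\]
If $\ls$ exists, then $\gamma=\ls$.

\subsection{Cycles of the CUSUM process}

The zeroes of $W$ cut it into i.i.d.\ cycles. Their lengths $\tau_i$ and heights $H_i$ are distributed as $\tau=\min\{i\ge1:S_i\le0\}$ and $H=\max_{0\le i<\tau}S_i$. Here $\E\tau=1/q$ and $\P(\tau>i)\le m^i$. Also, $\E e^{sH}\le M_\infty(s)<\infty$ whenever $m(s)<1$. The rate of cycles higher than $x\ge0$ and its inverse are
\[
\nu(x)=q\,\P(H>x),\qquad Q(u)=\inf\{x\ge0:\nu(x)\le u\}.
\]

\begin{lemma}\label{lem:tail}
We have $\nu(x)\le e^{-\gamma x}$, and $\log\nu(x)\sim-\gamma x$ as $x\to\infty$. If $\ls$ exists, $Y$ is non-arithmetic and $I_1<\infty$, then
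\begin{equation}\label{igl}
\nu(x)\sim Ke^{-\ls x},\qquad K=a^2/I_1 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{ville} as $s\uparrow\gamma$. Fix $s>\gamma$, so that $m(s)\in(1,\infty]$, and choose $b$ with $\E[e^{sY};Y\le b]>1$. The convex function $u\mapsto\E[e^{uY};Y\le b]$ equals one at some $u\in(\lam,s)$, where its derivative is positive. Under the increment law $e^{uy}1_{\{y\le b\}}\P(Y\in dy)$, the walk has positive drift, so $\tau=\infty$ with some probability $p>0$. It overshoots any level by at most $b$. Changing measure at the first passage over $x$ gives $\P(H>x)\ge pe^{-u(x+b)}$. Letting $s\downarrow\gamma$ proves the logarithmic asymptotics.

Relation \eqref{igl} is Iglehart's \cite{Igl}; we recall the argument to identify $K$. Let $\bar F(x)=\P(W_\infty>x)$. Cram\'er's estimate \cite[Sec.~XII.5]{Fel} states that $e^{\ls x}\bar F(x)\to q/(\ls\mu)$, where $\mu$ is the mean strict ascending ladder height of $-\tilde S$, the dual being taken at $\ls$. By Wald's identity, $\ls\mu=I_1/\tilde q$. Now
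\[
\bar F(x)=\P(H>x)+\E[\bar F(x-S_\tau);H\le x],\qquad 1-\E e^{\ls S_\tau}=\tilde q .
\]
Dominated convergence gives $e^{\ls x}\P(H>x)\to a\tilde q/I_1$.
\end{proof}

The next lemma compares $\Lambda_L$ with a Poisson maximum on the exponential scale.

\begin{lemma}\label{lem:couple}
Let $m(s)<1$. One can couple $\Lambda_L$ with a variable $\zeta_L\ge0$ having distribution function $e^{-L\nu(x)}$ so that
\[
\E|e^{s\Lambda_L}-e^{s\zeta_L}|=O(\sqrt L),\qquad \E e^{s\Lambda_L}+\E e^{s\zeta_L}=O(L).
\]
\end{lemma}

\begin{proof}
Let $N=\min\{j:\tau_1+\ldots+\tau_j\ge L\}\le L$, and let $N'$ be an independent Poisson variable with mean $qL$. Put $\Lambda'=\max_{i\le N}H_i$ and $\zeta_L=\max_{i\le N'}H_i$, an empty maximum being zero. Then
\[
\Lambda_L\le\Lambda'\le\max\Bigl\{\Lambda_L,\ W_L+\sup_{i\ge L}(S_i-S_L)\Bigr\},
\]
so $\E(e^{s\Lambda'}-e^{s\Lambda_L})\le M_\infty(s)^2$. The event $\{N\wedge N'<i\le N\vee N'\}$ is independent of $H_i$. Hence
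\[
\E|e^{s\Lambda'}-e^{s\zeta_L}|\le\E\sum_{N\wedge N'<i\le N\vee N'}e^{sH_i}=\E|N-N'|\;\E e^{sH}.
\]
Wald's second identity gives $\E(\sum_{i\le N}\tau_i-N/q)^2=O(L)$. Also, $0\le\sum_{i\le N}\tau_i-L\le\tau_N$ and $\E\tau_N^2\le L\E\tau^2$. Thus $\E|N-N'|=O(\sqrt L)$. Finally, $\E e^{s\zeta_L}\le1+qL\,\E e^{sH}$.
\end{proof}

\subsection{Maximal sums over several intervals}

Let $T_n^{k,j}$ be the largest sum of the $Y_i$ over a disjoint union of $k$ \emph{free} and $j\in\{0,1,2\}$ \emph{anchored} subintervals of $(0,n]$, any of which may be empty. For $j=1$ the anchored interval ends at $n$; for $j=2$ there is another one that starts at $0$. By \eqref{sets},
\begin{equation}\label{WT}
W_n^{(r)}=T_n^{k,\,r-2k},\qquad k=\lfloor r/2\rfloor .
\end{equation}
The approximation is expressed through
\begin{equation}\label{Psi}
\Psi_{n,k}(\lam)=\frac1{k!}\int_0^\infty e^{-t}\Bigl(\int_0^te^{\lam Q(u/n)}\,du\Bigr)^kdt,\qquad \Psi_{n,0}=1 .
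\end{equation}

\begin{theorem}[Exponential moments below the critical point]\label{thm:sub}
Let $m(\lam)<1$ and fix $k\ge0$, $j\in\{0,1,2\}$. For some $\eta>0$,
\[
\E e^{\lam T_n^{k,j}}=M_\infty(\lam)^j\,\Psi_{n,k}(\lam)\bigl(1+O(n^{-\eta})\bigr),\qquad \Psi_{n,k}(\lam)=n^{k\omega+o(1)} .
\]
If $\ls$ exists, $Y$ is non-arithmetic and $I_1<\infty$, then
\begin{equation}\label{Ck}
\Psi_{n,k}(\lam)\sim C_k(\omega)(Kn)^{k\omega},\qquad C_k(\omega)=\frac{\Gamma(1+k(1-\omega))}{k!\,(1-\omega)^k}.
\end{equation}
\end{theorem}

\begin{proof}
(i) \emph{The order of $\Psi_{n,k}$.} Take a Poisson process on $(0,n]\times(0,\infty)$ with mean measure $|J|\nu(x)$ on $J\times(x,\infty)$. Let $\Theta$ be the sum of its $k$ largest heights, missing points counting as zero. Then $\Theta$ is distributed as $\sum_{i\le k}Q(\Gamma_i/n)$, where $\Gamma_i$ are the arrival times of a unit Poisson process. Conditioning on $\Gamma_{k+1}=t$ shows that $\E e^{\lam\Theta}=\Psi_{n,k}(\lam)$.

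For $k\ge1$, Lemma~\ref{lem:tail} gives
\[
\Psi_{n,k}(\lam)\ge\P(\Gamma_k\le1)e^{k\lam Q(1/n)}=n^{k\omega+o(1)} .
\]
Let $s\ge\lam$ satisfy $m(s)<1$. Such $s$ can be taken arbitrarily close to $\gamma$, with $s=\gamma$ if $\lam=\gamma$. Since $\int_0^te^{sQ(u/n)}du\le n\E e^{sH}+t$, we have $\Psi_{n,k}(\lam)\le\Psi_{n,k}(s)^{\lam/s}=O(n^{k\lam/s})$. This proves $\Psi_{n,k}(\lam)=n^{k\omega+o(1)}$. Under \eqref{igl}, $n^{-\omega}e^{\lam Q(u/n)}$ tends to $(K/u)^\omega$ and is at most $1+u^{-\omega}$, where $\omega<1$. Dominated convergence in \eqref{Psi} gives \eqref{Ck}.

\medskip\noindent
(ii) \emph{Reduction to blocks.} Fix $s$ as above and so close to $\gamma$ that $(k-\frac14)/s<k/\gamma$. Split $(0,n]$ into blocks of lengths between $L=\lfloor\sqrt n\rfloor$ and $2L$. The first and the last are \emph{end} blocks, and the others are \emph{inner}. Let $\Lambda^{(i)}\ge0$ be the largest sum over a subinterval of the $i$-th inner block, and let $\Sigma$ be the sum of the $k$ largest $\Lambda^{(i)}$. Let $T'$ be $\Sigma$ plus the best sums of the $j$ anchored intervals within their end blocks. By independence and \eqref{Minf},
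\begin{equation}\label{ends}
\E e^{\lam T'}=\bigl(M_\infty(\lam)^j+O(m^L)\bigr)\E e^{\lam\Sigma}.
\end{equation}

Clearly $T'\le T:=T_n^{k,j}$. If $T'<T$, an optimal system of intervals has one of three defects: an anchored interval leaves its end block; a nonempty free interval is not contained in an inner block; or two nonempty free intervals lie in one block. Therefore $\E(e^{sT}-e^{sT'})$ is at most the sum of $\E e^{sS(A)}=m(s)^{|A|}$ over defective systems, $A$ being the union of the system.

Give an interval of length $\ell$ the weight $m(s)^\ell$ and drop the requirement of disjointness. The total weight is $O(n)$ for a free interval and $O(1)$ for an anchored one. For the intervals responsible for the three defects it is $O(m(s)^L)$, $O(\sqrt n)$ and, for the pair, $O(n^{3/2})$. Hence
\begin{equation}\label{e1}
\E|e^{sT}-e^{sT'}|=O(n^{k-1/2}).
\end{equation}

\medskip\noindent
(iii) \emph{Passage to the Poisson process.} Couple the $\Lambda^{(i)}$ with variables $\zeta^{(i)}$ by Lemma~\ref{lem:couple}, independently for different blocks. Let $\Sigma'$ be the sum of the $k$ largest $\zeta^{(i)}$. Then
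\[
|e^{s\Sigma}-e^{s\Sigma'}|\le\sum_{|B|=k}\Bigl|\prod_{i\in B}e^{s\Lambda^{(i)}}-\prod_{i\in B}e^{s\zeta^{(i)}}\Bigr| .
\]
There are $O((n/L)^k)$ terms. Replacing one factor at a time shows that each has mean $O(L^{k-1/2})$. So
\begin{equation}\label{e2}
\E|e^{s\Sigma}-e^{s\Sigma'}|=O(n^{k-1/4}).
\end{equation}
The $\zeta^{(i)}$ can also be realized as the largest heights of the Poisson process of (i) over the inner blocks. Then $\Sigma'\le\Theta$. If $\Sigma'<\Theta$, then $\Theta$ is the total height of $p\le k$ points, one of which lies over an end block or two of which lie over the same block. The $p$-th factorial moment measure of a Poisson process is the $p$-th power of its mean measure, and $\E e^{sH}<\infty$. So the expected sum of $e^{s\cdot(\text{total height})}$ over such $p$-tuples is $O(n^{p-1}L)$, and
\begin{equation}\label{e3}
\E|e^{s\Theta}-e^{s\Sigma'}|=O(n^{k-1/2}).
\end{equation}

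For any $X,X'$, concavity gives $|\E e^{\lam X}-\E e^{\lam X'}|\le(\E|e^{sX}-e^{sX'}|)^{\lam/s}$. Applying this to \eqref{e1}--\eqref{e3} and using \eqref{ends}, we obtain
\[
\E e^{\lam T}=M_\infty(\lam)^j\,\Psi_{n,k}(\lam)+O\bigl(n^{(k-1/4)\lam/s}\bigr).
\]
By the choice of $s$, the exponent of the remainder is smaller than $k\omega$.
\end{proof}

\section{Change of measure and exponential moments at the critical point}\label{sec:crit}

In this section $\ls$ exists, and we rescale $Y$ so that $\ls=1$. This does not change $a$, $I_0$ or $I_1$. The dual is taken at $\ls$. The sharpest statement uses the condition
\begin{equation}\label{R}
Y\text{ is non-arithmetic},\qquad \E Y^2<\infty,\qquad \E Y^2e^{\ls Y}<\infty .
\end{equation}

Let $A^*$ maximize $S(A)$ over $\A_{n,r}$, ties being resolved in favor of the smallest $\sum_{i\in A}2^i$. Let $\P_A$ be the law of $(Y_1,\ldots,Y_n)$ with density $e^{S(A)}$ with respect to $\P$. Then
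\begin{equation}\label{shtarkov}
M_n^{(r)}(1)=\sum_{A\in\A_{n,r}}\P_A(A^*=A).
\end{equation}
This is the usual way of writing a Shtarkov sum \cite{Sht}; a related change of measure is used for scan statistics in \cite{SY}. We have to evaluate the terms also for sets with close change-points, because those produce the logarithmic correction.

\subsection{Characterization of the maximizer}

Extend the indicator of a set $A\subset(0,n]$ by $0$ at the point $0$ and by $r\bmod2$ at $n+1$. Call $t\in\{0,\ldots,n\}$ a \emph{mark} of $A$ if the indicator differs at $t$ and $t+1$. The number of marks has the parity of $r$, and $A\in\A_{n,r}$ exactly when it is at most $r$. \emph{Flipping} an interval $(u,v]$, that is, passing to $A\triangle(u,v]$, replaces the set of marks by its symmetric difference with $\{u,v\}$.

Let $A$ have exactly $r$ marks. They cut $(0,n]$ into segments $J_0,\ldots,J_r$ of lengths $\ell_0,\ldots,\ell_r$. The \emph{inner} segments $J_1,\ldots,J_{r-1}$ are nonempty, and the two \emph{outer} ones may be empty. The \emph{type} of $J_i$ is $i\bmod2$, and $A$ is the union of the segments of type 1. Put $Z_t=Y_t$ on segments of type 0 and $Z_t=-Y_t$ on those of type 1. With $Z(\cdot)$ denoting sums,
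\[
S(B)-S(A)=Z(A\triangle B).
\]
Call a sum \emph{harmless} if it is $\le0$ in type 0, or $<0$ in type 1. Let $\cL_i$ be the event that $Z(J)$ is harmless for every nonempty subinterval $J$ of $J_i$ with an endpoint at a mark, and let $\cL=\bigcap_i\cL_i$. Define the \emph{gain} and the \emph{loss}
\[
g=\max_i\max_{J\subset J_i}Z(J)\ge0,\qquad c=\min_{1\le i<r}c_i,\qquad c_i=-Z(J_i),
\]
where $J$ runs over intervals, including the empty one, and $c=\infty$ for $r=1$.

Up to ties, $\cL$ is the local optimality condition of \cite[Sec.~2.3]{BM23}. Exchanges of intervals like those below underlie the algorithms in \cite{Csu} and \cite[Sec.~4.1]{BM23}.

\begin{lemma}\label{lem:opt}
If $A$ has exactly $r$ marks, then $\cL\cap\{g<c\}\subset\{A^*=A\}\subset\cL\cap\{g\le c\}$.
\end{lemma}

\begin{proof}
Let $A^*=A$. Flipping an interval with an endpoint at a mark does not increase the number of marks. So $\cL$ holds; strictness in type 1 comes from the rule for ties. Fix an inner segment $J_i$. On $\cL$, its partial sums lie in $[-c_i,0]$, so its subintervals have sums at most $c_i$. If $J$ lies in another segment, flipping both $J_i$ and $J$ leaves at most $r$ marks, whence $Z(J)\le c_i$. Thus $g\le c$.

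Conversely, let $\cL$ hold with $g<c$, and let $B\in\A_{n,r}$. Decompose $A\triangle B$ into maximal intervals $(u,v]$; their endpoints are all distinct. Let $p$ of them have no mark of $A$ in $[u,v]$, and let $p'$ have both endpoints at marks of $A$. Then $B$ has at least $r+2p-2p'$ marks, so $p\le p'$.

Each of the $p$ intervals has sum at most $g$. Every other interval is cut by the marks into pieces with harmless sums. Each of the $p'$ intervals consists of whole inner segments and has sum at most $-c$. Hence $S(B)-S(A)\le pg-p'c$, which is negative if $p'>0$. If $p'=0$, then $p=0$ and $S(B)\le S(A)$. Equality then requires all pieces to have sum zero, hence type 0, so that $B\supset A$. Therefore $A^*=A$.
\end{proof}

\subsection{Distribution of gains and losses}

Under $\P_A$, the $Z_t$ are independent, with the law of $Y$ in type 0 and of $\tilde Y$ in type 1. By \eqref{dual}, both MGFs equal one at $1$ and have minimum $\rho$ on $[0,1]$. So, in either type, \eqref{ville} gives
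\begin{equation}\label{chern}
\P\Bigl(\sup_{j\ge\ell}(Z_1+\ldots+Z_j)\ge-x\Bigr)\le\rho^\ell e^x,\qquad x\ge0 .
\end{equation}
Write $q_0=q$ and $q_1=\tilde q$. By \eqref{chern}, ignoring in $\cL_i$ the sums with more than $h$ terms changes its probability by at most $2\rho^h$. Taking $h=\lfloor\ell_i/2\rfloor$ makes the conditions at the two ends independent. Thus, for a segment of type $\epsilon$,
\begin{equation}\label{local}
\P_A(\cL_i)=\begin{cases}q_\epsilon+O(\rho^{\ell_i/2})&\text{if it is outer},\\ q_\epsilon^2+O(\rho^{\ell_i/2})&\text{if it is inner}.\end{cases}
\end{equation}

\begin{lemma}[Gains]\label{lem:gain}
Consider at most $r+1$ independent segments of either type, with total length between $n/2$ and $n$, and let $g$ be their gain. The following statements hold uniformly in the lengths.
\begin{itemize}
\item[(a)] $\P(g>x)\le ne^{-x}$ and $\E|g-\log n|=o(\log n)$.
\item[(b)] Deleting $O(\log n)$ variables from the ends of the segments, possibly whole segments, changes $g$ with probability $O(n^{-1/2}\log n)$.
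\item[(c)] Under \eqref{R}, $\E(g-\log n)^2=O(1)$.
\end{itemize}
Under \eqref{R}, if the lengths divided by $n$ converge to positive limits, then $g-\log n$ converges in law to a Gumbel distribution determined by these limits and the types.
\end{lemma}

\begin{proof}
By \eqref{ville}, the probability that some interval starting at a given position has sum above $x$ is at most $e^{-x}$. The same holds for intervals ending at a given position. This gives the upper tail bound.

In a segment of type 0 and length $L$, the first $\lfloor qL/2\rfloor$ cycles are completed with probability $1-O(1/L)$, by Chebyshev's inequality. The same argument applies to type 1. Some segment has length at least $n/(2r+2)$, so for large $n$ and a constant $\delta>0$,
\begin{equation}\label{low}
\P(g\le x)\le O(1/n)+\exp\bigl(-\delta n\min\{\nu(x),\tilde\nu(x)\}\bigr),\qquad x\ge0 .
\end{equation}
By Lemma~\ref{lem:tail}, the minimum is $e^{-(1+o(1))x}$. Hence $\P(g\le y\log n)=O(1/n)$ for each $y<1$, and (a) follows.

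If the deletion changes $g$, then either the remaining gain is at most $\frac12\log n$, or an interval starting or ending at a deleted position has sum above $\frac12\log n$. This proves (b).

Under \eqref{R}, relation \eqref{igl} holds for both types. Then \eqref{low} is at most $O(1/n)+\exp(-\delta'ne^{-x})$ with $\delta'>0$, and integrating the two tails gives (c). Finally, \eqref{igl} and the law of large numbers for the number of cycles give Iglehart's limit $\P(\Lambda_L\le\log L+y)\to\exp(-Ke^{-y})$, and its analogue for type 1. The last claim follows by independence.
\end{proof}

For an inner segment $J_i$ of type $\epsilon$, define the renewal-type function
\[
V_\epsilon(x)=\sum_{\ell\ge1}\P(\cL_i,\ c_i\le x),
\]
where the $\ell$-th term is computed for the length $\ell_i=\ell$.

\begin{lemma}[Losses]\label{lem:loss}
Let $v_\epsilon=q_\epsilon^2/I_\epsilon$, with $1/\infty=0$. As $x\to\infty$, $V_\epsilon(x)=v_\epsilon x+o(x)$. Under \eqref{R}, $V_\epsilon(x)-v_\epsilon x$ has a finite limit.
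\end{lemma}

\begin{proof}
The walk $X_\ell=-(Z_1+\ldots+Z_\ell)$ has drift $I_\epsilon$. Let $\sigma$ be the first $\ell\ge1$ at which $-X_\ell$ is not harmless. Then $\P(\sigma=\infty)=q_\epsilon$ and $\P(j\le\sigma<\infty)\le\rho^j$. The event $\cL_i$ says that $\ell<\sigma$ and that $\ell$ is an ascending ladder epoch of $X$, weak for $\epsilon=0$ and strict for $\epsilon=1$. Moreover, $c_i=X_\ell$.

The ladder epochs have mean spacing $1/q_\epsilon$, so the increments $\chi_j$ of the ladder heights have mean $\mu=I_\epsilon/q_\epsilon$. Let $N(x)$ count the ladder heights not exceeding $x$, and put $U(x)=\E N(x)$. The ladder epochs before a finite $\sigma$ contribute to $V_\epsilon(x)$ a nondecreasing function bounded by $\E[\sigma;\sigma<\infty]<\infty$. Hence
\[
V_\epsilon(x)=\E[N(x);\sigma=\infty]+\text{const}+o(1).
\]
The first claim follows because $N(x)/x\to1/\mu$ in $L^1$.

Assume \eqref{R}. The $\chi_j$ are non-arithmetic \cite[Chap.~VIII]{Asm}. They have a finite second moment by Wald's identity, since $\chi_1^2$ is at most the sum of the squared steps up to the first ladder epoch. Therefore $U(x)-x/\mu$ has a finite limit \cite[Sec.~XI.3]{Fel}.

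On $\{\sigma<\infty\}$, let $\xi\le\sigma$ be the index of the first ladder epoch after $\sigma$, and put $G=\chi_1+\ldots+\chi_\xi$. By the Cauchy--Schwarz inequality,
\[
\E[G;\sigma<\infty]\le(\E\chi_1^2)^{1/2}\sum_{j\ge1}\rho^{j/2}<\infty .
\]
With $U=0$ on the negative half-line, the strong Markov property gives
\[
\E[N(x);\sigma<\infty]=\E[N(x)\wedge\xi+U(x-G);\ \sigma<\infty].
\]
Since $|U(x-G)-x/\mu|\le G/\mu+\text{const}$, dominated convergence shows that this equals $(1-q_\epsilon)x/\mu+\text{const}+o(1)$. Subtracting it from $U(x)$ proves the second claim.
\end{proof}

\subsection{Expansion of the exponential moment}

\begin{theorem}[Exponential moments at the critical point]\label{thm:crit}
Suppose that $\ls$ exists, and fix $r\ge1$. Then
\begin{equation}\label{crit}
M_n^{(r)}(\ls)=\frac{a^r}{r!}\bigl(n-\kappa_r\log n+\beta_n\bigr)^r,\qquad
\kappa_r=\frac{\lfloor r/2\rfloor}{I_1}+\frac{\lfloor(r-1)/2\rfloor}{I_0},
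\end{equation}
where $1/\infty=0$ and $\beta_n=o(\log n)$. If $r=1$ or \eqref{R} holds, then $\beta_n$ has a finite limit.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:one} covers $r=1$, so let $r\ge2$. Only $O(n^{r-2})$ sets in $\A_{n,r}$ have fewer than $r$ marks. Summing from now on over sets with exactly $r$ marks, we get from \eqref{shtarkov} and Lemma~\ref{lem:opt}
\begin{equation}\label{split}
M_n^{(r)}(1)=\sum_A\P_A(\cL)-\Delta+O(n^{r-2}),\qquad \Delta=\sum_A\P_A(\cL,\,A^*\ne A).
\end{equation}

\noindent
(i) \emph{The main term.} The events $\cL_i$ are independent, so the first sum is a convolution of the $r+1$ sequences \eqref{local}. The generating function of each is its limit divided by $1-z$, plus a function analytic for $|z|<\rho^{-1/2}$. Every mark borders one segment of each type, so the product of the limits is $(q_0q_1)^r=a^r$. The convolution is thus a polynomial in $n$ up to an exponentially small error, and for some constant $C$,
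\begin{equation}\label{poly}
\sum_A\P_A(\cL)=\frac{(an)^r}{r!}+Cn^{r-1}+O(n^{r-2}).
\end{equation}

\noindent
(ii) \emph{Only one short segment matters.} By Lemma~\ref{lem:opt}, $\Delta$ lies between $\sum_A\P_A(\cL,c<g)$ and $\sum_A\P_A(\cL,c\le g)$. We treat the second sum. The first is treated in the same way, with $V_\epsilon(x-)$ in place of $V_\epsilon(x)$, and has the same expansion.

Let $h=\lceil5\log n/|\log\rho|\rceil$. For an inner segment with $\ell_i>h$, Lemma~\ref{lem:gain}(a) and \eqref{chern} give
\[
\P_A(c_i\le g)\le\P_A(g>3\log n)+\P_A(c_i\le3\log n)\le2n^{-2}.
\]
Only $O(n^{r-2}h^2)$ sets have two segments of length at most $h$. Up to an error of this order, our sum is therefore
\[
\sum_{i=1}^{r-1}\Delta_i,\qquad \Delta_i=\sum_{A:\ \ell_i\le h<\ell_r}\P_A(\cL,\,c_i\le g).
\]

\noindent
(iii) \emph{Summation over the short segment.} Fix $i$ and put $\epsilon=i\bmod2$. Set $J_i$ aside, and append $\ell_i$ new independent variables of the appropriate type to the right end of $J_r$. This gives $r$ segments, which keep their types and their status as inner or outer. Their lengths form a vector $\bl$ with sum $n$, and $A$ is determined by $(\bl,\ell_i)$.

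Let $\cL'$ and $g'$ be the local event and the gain of these $r$ segments. They are independent of the variables in $J_i$, and their joint law depends only on $\bl$. By \eqref{chern}, $\cL$ differs from $\cL_i\cap\cL'$ with probability at most $\rho^h$. By Lemma~\ref{lem:gain}(b), applied to both systems of segments, $g\ne g'$ with probability $O(hn^{-1/2})$. As $\Delta_i$ has $O(n^{r-1}h)$ terms, replacing them by $\P(\cL',\cL_i,c_i\le g')$ costs $o(n^{r-1})$.

Next, we extend the sum to all $\bl$ and all $\ell_i\ge1$. This adds $O(n^{r-2}h^2)$ terms with $\ell_i\le h$. For each $\bl$, the terms with $\ell_i>h$ total at most $\sum_{\ell>h}\rho^\ell\E e^{g'}=O(n^{-3})$, by \eqref{chern} and $\E e^{g'}\le1+n^2$. Consequently,
\begin{equation}\label{Di}
\Delta_i=\sum_{\bl}\E[V_\epsilon(g');\cL']+o(n^{r-1}).
\end{equation}
As in (i),
\[
\sum_{\bl}\P(\cL')=\frac{a^r}{q_\epsilon^2}\,\frac{n^{r-1}}{(r-1)!}+O(n^{r-2}).
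\]
Hence, with $f_n(\bl)=\E[V_\epsilon(g')-v_\epsilon\log n;\cL']$,
\begin{equation}\label{Di2}
\Delta_i=\frac{a^rn^{r-1}}{(r-1)!}\,\frac{\log n}{I_\epsilon}+\sum_{\bl}f_n(\bl)+o(n^{r-1}).
\end{equation}

\noindent
(iv) \emph{The remainder.} By Lemmas~\ref{lem:gain}(a) and \ref{lem:loss}, $f_n(\bl)=o(\log n)$ uniformly in $\bl$. So $\sum_{\bl}f_n(\bl)=o(n^{r-1}\log n)$.

Under \eqref{R}, Lemmas~\ref{lem:gain}(c) and \ref{lem:loss} show that $V_\epsilon(g')-v_\epsilon\log n$ is bounded in $L^2$ and equals $v_\epsilon(g'-\log n)+\text{const}+o(1)$ in probability. In particular, $f_n$ is uniformly bounded. Let $\bl/n$ converge to an interior point of the simplex. Up to probability $O(\rho^h)$, the event $\cL'$ is determined by the $h$ variables at each end of each segment. By Lemma~\ref{lem:gain}(b), deleting those variables changes $g'$ with vanishing probability. Thus $g'-\log n$ is asymptotically independent of $\cL'$ and converges in law, while $\P(\cL')\to a^r/q_\epsilon^2$. By uniform integrability, $f_n(\bl)$ converges to a limit depending only on the limit point. Bounded convergence on the simplex shows that $n^{1-r}\sum_{\bl}f_n(\bl)$ converges.

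There are $\lfloor r/2\rfloor$ inner segments of type 1 and $\lfloor(r-1)/2\rfloor$ of type 0. Substituting \eqref{poly} and \eqref{Di2} into \eqref{split}, we obtain
\[
M_n^{(r)}(1)=\frac{(an)^r}{r!}+\frac{a^rn^{r-1}}{(r-1)!}\bigl(-\kappa_r\log n+\beta_n'\bigr),
\]
where $\beta_n'=o(\log n)$ always, and $\beta_n'$ converges under \eqref{R}. Taking $r$-th roots gives \eqref{crit} with $\beta_n=\beta_n'+O(n^{-1}\log^2n)$.
\end{proof}

The proof explains the value of $\kappa_r$. An inner segment of type $\epsilon$ and length $\ell$ has a loss near $\ell I_\epsilon$, while the gain is near $\log n$. The maximizer therefore discards segments shorter than about $I_\epsilon^{-1}\log n$.

\section{General case and three types of behavior of exponential moments}\label{sec:main}

The remaining case $m(\lam)>1$ reduces to Section~\ref{sec:sub} by duality, and we can now state the full classification.

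\begin{theorem}[Three types of behavior]\label{thm:main}
Let $Y$ take both signs with positive probability, and let $\lam>0$ satisfy $m=m(\lam)<\infty$. Fix $r\ge1$, and put $k=\lfloor r/2\rfloor$ and $l=\lfloor(r-1)/2\rfloor$. As $n\to\infty$, the following statements hold with some $\eta>0$.
\begin{itemize}
\item[(i)] If $m<1$ and $\omega=\lam/\sup\{s>0:m(s)<1\}$, then
\[
M_n^{(r)}(\lam)=\Bigl(\frac{D_\lam(1)}{1-m}\Bigr)^{r-2k}\Psi_{n,k}(\lam)\bigl(1+O(n^{-\eta})\bigr)=n^{k\omega+o(1)} .
\]
If also $\ls$ exists, $Y$ is non-arithmetic and $I_1<\infty$, then $\Psi_{n,k}(\lam)\sim C_k(\omega)(a^2n/I_1)^{k\omega}$.

\item[(ii)] If $m=1$, then
\[
M_n^{(r)}(\lam)=\frac{a^r}{r!}\Bigl(n-\Bigl(\frac k{I_1}+\frac l{I_0}\Bigr)\log n+\beta_n\Bigr)^r,\qquad \beta_n=o(\log n).
\]
If $r=1$ or \eqref{R} holds, then $\beta_n$ has a finite limit.

\item[(iii)] If $m>1$, let $\lam_-=\inf\{s:m(s)<m\}\le0$ and $\tilde\omega=\lam/(\lam-\lam_-)$. With $\tilde\Psi$ given by \eqref{Psi} for the dual increment at $\lam$,
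\[
M_n^{(r)}(\lam)=m^n\Bigl(\frac{mD_\lam(1/m)}{m-1}\Bigr)^{r-2l}\tilde\Psi_{n,l}(\lam)\bigl(1+O(n^{-\eta})\bigr)=m^nn^{l\tilde\omega+o(1)} .
\]
If also $m(\lam_-)=m$, $Y$ is non-arithmetic and $\E|Y|e^{\lam_-Y}<\infty$, then $\tilde\Psi_{n,l}(\lam)\sim C_l(\tilde\omega)(\tilde Kn)^{l\tilde\omega}$, where $\tilde K$ is the constant \eqref{igl} of the dual increment.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:sub}, \eqref{WT} and \eqref{Minf}. Part (ii) is Theorem~\ref{thm:crit}.

For (iii), write $W_n^{(r)}=S_n+\max_A(-S(A^c))$. The complement of the set \eqref{sets} is $(0,t_1]\cup(t_2,t_3]\cup\ldots$. It consists of an initial interval, $l$ free intervals and, for even $r$, a final interval. Changing measure by the density $m^{-n}e^{\lam S_n}$ and reversing time, we get the exact identity
\[
M_n^{(r)}(\lam)=m^n\,\E\exp\bigl(\lam\tilde T_n^{\,l,\,r-2l}\bigr).
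\]
By \eqref{dual}, $\tilde m(\lam)=1/m<1$, $\tilde\gamma=\lam-\lam_-$ and $\tilde D_\lam(1)=D_\lam(1/m)$. Apply Theorem~\ref{thm:sub} and \eqref{Minf} to $\tilde Y$. The additional assumptions in (iii) are those of \eqref{Ck} for $\tilde Y$.
\end{proof}

For the running maximum, when $\ls$ exists and \eqref{R} holds, the three types are
\[
\E e^{\lam\Lambda_n}=
\begin{cases}
\Gamma(1-\lam/\ls)\,(a^2n/I_1)^{\lam/\ls}(1+o(1)), & \lam<\ls,\\[1mm]
\frac12a^2n^2-(a^2/I_1)\,n\log n+\text{const}\cdot n+o(n), & \lam=\ls,\\[1mm]
\bigl(mD_\lam(1/m)/(m-1)\bigr)^2m^n(1+o(1)), & \lam>\ls .
\end{cases}
\]
The first line has the order that \cite{BM25} attributes to $W_n$. For Normal increments with mean $-\delta^2/2$ and variance $\delta^2$, all the additional assumptions of Theorem~\ref{thm:main} hold, and $\ls=1$, $\kappa_r=2(r-1)/\delta^2$, $\tilde\omega=\lam/(2\lam-1)$.

The last theorem describes the MGF when $m(\lam)$ is within $O(1/n)$ of one.

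\begin{theorem}[Transition between the types]
Suppose that $\ls$ exists, and fix $r\ge1$. If $\lam_n\to\ls$ and $n\log m(\lam_n)\to x\in\mathbb R$, then
\[
M_n^{(r)}(\lam_n)\sim\frac{(an)^r}{r!}\,\E e^{xB},\qquad B\sim\mathrm{Beta}\bigl(\lceil r/2\rceil,\ \lfloor r/2\rfloor+1\bigr).
\]
\end{theorem}

\begin{proof}
Let $\ls=1$ and $m_n=m(\lam_n)$. Redefine $\P_A$ by the density $m_n^{-|A|}e^{\lam_nS(A)}$, so that
\[
M_n^{(r)}(\lam_n)=\sum_Am_n^{|A|}\,\P_A(A^*=A).
\]
The weights $m_n^{|A|}$ are uniformly bounded. Hence sets with fewer than $r$ marks, or with a segment shorter than $\sqrt n$, contribute $o(n^r)$.

For large $n$, \eqref{dual} gives $\E e^{Z_t/2}\le\rho'$ in both types, with a fixed $\rho'<1$. For the remaining sets, \eqref{ville} then yields $\P_A(g>4\log n)\le1/n$ and $\P_A(c\le4\log n)\le rn^2(\rho')^{\sqrt n}$. Also, \eqref{local} holds uniformly in $n$, with $\rho'$ for $\rho$ and with $q_1$ computed for the dual at $\lam_n$. That dual law converges in total variation by Scheff\'e's lemma, so this $q_1$ tends to $\tilde q$, the truncation error in its definition being uniformly geometric. By Lemma~\ref{lem:opt}, $\P_A(A^*=A)\to a^r$ uniformly.

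For a uniformly chosen set with $r$ marks, $|A|/n$ converges in law to the sum of $\lceil r/2\rceil$ of the $r+1$ spacings of $r$ uniform points, which is distributed as $B$. There are $\binom{n+1}r\sim n^r/r!$ such sets.
\end{proof}

\section{Practical applications}\label{sec:appl}

Let $F\ne G$ be mutually absolutely continuous distributions, and let $Y_i=\log(dG/dF)(X_i)$ for independent $X_i\sim F$. Then $\ls=1$, and $I_0$, $I_1$ are the two Kullback--Leibler numbers of $F$ and $G$. The measure $\P_A$ in \eqref{shtarkov} is the model in which $X_i\sim G$ exactly for $i\in A$.

\subsection{Testing for a fixed number of changes}

The likelihood-ratio test that rejects the no-change hypothesis when $W_n^{(r)}\ge h$ has level $\alpha$ for
\[
h=\lam^{-1}\log\bigl(M_n^{(r)}(\lam)/\alpha\bigr),
\]
by Markov's inequality. The choice $\lam=1$, made in \cite{BM25} for $r=1$, gives $h\sim r\log n$. By Theorem~\ref{thm:main}(i), any fixed $\lam<1$ gives $h=(\lfloor r/2\rfloor+o(1))\log n$, and a threshold bounded in $n$ when $r=1$. The coefficient $k=\lfloor r/2\rfloor$ cannot be lowered. Indeed, for $k\ge1$, $W_n^{(r)}$ is at least a sum of $k$ copies of $\Lambda_{\lfloor n/k\rfloor}$, each of which is $(1+o(1))\log n$ in probability by Lemma~\ref{lem:gain}(a).

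\subsection{Exact location of change-points and minimax regret}

Suppose that $A$ is drawn uniformly from $\A_{n,r}$. The maximum likelihood estimator $A^*$ maximizes the probability of recovering $A$ without any error. Since $|\A_{n,r}|=(1+O(1/n))\,n^r/r!$, equations \eqref{shtarkov} and \eqref{crit} show that this optimal probability is
\[
\frac{M_n^{(r)}(1)}{|\A_{n,r}|}=a^r\Bigl(1-\bigl(r\kappa_r+o(1)\bigr)\frac{\log n}n\Bigr).
\]
The factor $a$ for each well separated change-point goes back to Hinkley \cite{Hin}; see also \cite[Sec.~3]{BM23}. The second factor measures the effect of change-points that fall close together.

Finally, $\log M_n^{(r)}(1)$ is the minimax regret under logarithmic loss for the family $\{\P_A:A\in\A_{n,r}\}$, by Shtarkov's theorem \cite{Sht}. It therefore equals
\[
r\log(an)-\log r!-\bigl(r\kappa_r+o(1)\bigr)\frac{\log n}{n}.
\]

\end{document}
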